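\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\freg}{f^{-1}_{\mathrm{reg}}}
\newcommand{\Ereg}{\mathcal{E}_{\mathrm{reg}}}
\newcommand{\Eimp}{\mathcal{E}_{\mathrm{imp}}}
\newcommand{\G}{\mathcal{G}}

\title{When data start to talk: a sample-size threshold for learning\\ Bayesian regularized inverses under small Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-regularized operator learning (DaROL) labels measurements with the output of a regularized solver, in place of the parameters that generated them. We ask how much these labels can help any learning method when the solver returns the Bayesian conditional mean. We study the worst-case mean squared error over underdetermined problems of fixed dimension, with bounded parameters and forward maps, $d$ measurements, and Gaussian noise of small level $\sigma$. We prove that $n$ exact labels leave an error of order at least $\min\{1,1/(n\sigma^d)\}$ as long as $n\le c\sigma^{-2d}(\log\frac1\sigma/\log\log\frac1\sigma)^{d-1}$. Unregularized data attain this error up to a logarithmic factor. Once $n\ge C\sigma^{-2d}(\log\frac1\sigma)^{d-1}$, exact labels give an error of at most $e^{-1/\sigma^2}$. The optimal error therefore drops from polynomially small to exponentially small at $n=\sigma^{-2d}(\log\frac1\sigma)^{d-1+o(1)}$. No such drop occurs there for unregularized data, or for labels that may be wrong by $e^{-1/(40\sigma^2)}$.
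\end{abstract}

\section{Introduction}
Many inverse problems for partial differential equations ask for a parameter, such as a coefficient or a source, given a few noisy measurements of the solution. After discretization, the measurement takes the form
\begin{equation}\label{eq:forward}
m=f(a)+\sigma\xi ,
\end{equation}
where $a\in\R^{d_a}$ is the parameter, $f$ is the forward map into $\R^d$, and $\xi$ is an independent standard Gaussian vector. When $d<d_a$, the map $f$ is typically not invertible. The Bayesian approach \citep{stuart} draws $a$ from a prior $\mu_0$ and replaces the missing inverse by the conditional mean
\begin{equation}\label{eq:inverse}
\freg(m)=\E[a\mid m].
\end{equation}

Evaluating \eqref{eq:inverse} is expensive, which motivates learning it from examples; see the survey of \citet{nelsen}. One way is least squares regression on simulated pairs $(m_i,a_i)$ \citep{adler}. The DaROL method of \citet{darol} first runs a solver on each measurement and then trains a network on the pairs $(m_i,\freg(m_i))$. Prior information reaches the network only through these labels. Their analysis uses the Lipschitz continuity of $\freg$ on a bounded measurement space, and it bounds the learning error by an approximation term plus a term of order $n^{-1/2}$. It does not say how small the error can be, or whether the expensive labels are more informative than the cheap ones.

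Earlier work suggests two different answers. On the statistical side, replacing a label by its conditional mean is a form of variance reduction \citep{menon}; \citet{khorasani} test it experimentally in classification. For Gaussian mixtures at a fixed noise level, nearly parametric rates are available without such labels \citep{ghosal,jiang,saha}, and sharp logarithmic factors are known in several settings \citep{polyanskiy,scores}. This points to a modest gain. On the analytic side, conditional means depend holomorphically on the measurement and are approximated by networks at exponential rates \citep{herrmann}. Holomorphy also gives fast learning rates \citep{adcock}, and univariate Gaussian kernel interpolation can converge even away from its nodes \citep{yarotsky}. This points to an enormous gain. The closest precedent we know for the scale found below is due to \citet{ma}: in one dimension, the best approximation of a Gaussian mixture by finitely many components changes its behavior at about $\sigma^{-2}$ components. To our knowledge, none of these works determines the value of exact labels at random measurements as $\sigma\to0$.

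We show that each answer is correct on one side of a threshold, and we locate the threshold including its power of the logarithm. All results concern the worst case over bounded models, in fixed dimensions $d<d_a$ and for sufficiently small $\sigma$ (Assumption~\ref{ass:model}). Put $\ell=\log(1/\sigma)$ and
\begin{equation}\label{eq:thresholds}
n_-=c\,\sigma^{-2d}\Big(\frac{\ell}{\log\ell}\Big)^{d-1},\qquad n_+=C\,\sigma^{-2d}\,\ell^{\,d-1}.
\end{equation}

\paragraph{Main Contributions.}
\begin{itemize}
\item \textbf{A Lower Bound for Every Learner:} For $n\le n_-$, exact regularized data leave an error of order at least $\min\{1,1/(n\sigma^d)\}$, even for a known linear forward map (Theorem~\ref{thm:lower}). Simulated pairs match this up to a logarithmic factor (Theorem~\ref{thm:regression}).
\item \textbf{An Abrupt Drop:} For $n\ge n_+$, exact regularized data give an error of at most $e^{-1/\sigma^2}$ (Theorem~\ref{thm:upper}). The proof rests on a bound for the number of random points at which a holomorphic function can vanish without being small (Theorem~\ref{thm:zeros}).
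\item \textbf{Sample Complexity:} Every accuracy between $e^{-1/\sigma^2}$ and $\sigma^{d+1}$ requires the same number of exact labels, up to a factor $C(\log\ell)^{d-1}$ (Theorem~\ref{thm:main}). The drop at the threshold requires an exponentially accurate solver (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:setting} defines the models and the types of training data. Section~\ref{sec:error} states the error bounds and explains the ideas behind them. The proofs are in the Appendix.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm and $\varphi$ for the standard Gaussian density on $\R^d$. For a polynomial $P$, the norms $\|P\|_1$ and $\|P\|_\infty$ are those of its vector of coefficients. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $d$ and $d_a$. Those without subscripts may change from line to line.

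\section{Learning from regularized data}\label{sec:setting}
\subsection{Preliminaries}
\begin{assumption}\label{ass:model}
The dimensions $1\le d<d_a$ are fixed. A \emph{model} is a probability measure $\mu_0$ on $[-1,1]^{d_a}$ together with a measurable map $f$ into $\R^d$ such that $\|f(a)\|\le1$ almost surely. Measurements follow \eqref{eq:forward} with $a\sim\mu_0$ and $0<\sigma\le\sigma_0$, where $\sigma_0>0$ is sufficiently small in terms of $d$ and $d_a$.
\end{assumption}

A \emph{learner} is any measurable rule, possibly randomized, that turns training data into a map $\phi:\R^d\to\R^{d_a}$. It knows $\sigma$ and the dimensions, but sees the model only through the data, as in the training stage of DaROL. Any network architecture and any optimizer are allowed.

\begin{definition}[Minimax Learning Error]
For a given type of training data, the minimax learning error is
\[
\mathcal E(n,\sigma)=\inf_{\text{learners}}\ \sup_{\text{models}}\ \E\,\|\phi(m)-\freg(m)\|^2 .
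\]
The expectation is over $n$ training samples and an independent measurement $m$ from the same model.
\end{definition}
Since samples can be discarded, $\mathcal E(n,\sigma)$ is nonincreasing in $n$.

\subsection{Three types of training data}
Let $(m_i,a_i)$, $i=1,\dots,n$, be independent copies of $(m,a)$. We compare
\[
\mathcal S_{\mathrm{imp}}=\{(m_i,a_i)\},\qquad
\mathcal S_{\mathrm{reg}}=\{(m_i,\freg(m_i))\},\qquad
\mathcal S^\tau_{\mathrm{reg}}=\{(m_i,\tilde f(m_i))\}.
\]
The first two are the implicit and regularized data of \citet{darol}. The third describes an inexact solver: $\tilde f$ is any measurable map with $\sup_m\|\tilde f(m)-\freg(m)\|\le\tau$, and the supremum over models includes the choice of $\tilde f$. The corresponding errors are $\Eimp$, $\Ereg$ and $\Ereg^\tau$. Table~\ref{tab:compare} collects our bounds.

\begin{table}[htp]
\centering
\begin{tabular}{c|c|c|c}
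Sample size & Implicit data & Regularized data & Inexact, $\tau\ge e^{-1/(40\sigma^2)}$\\ \hline
$\sigma^{-d}\le n\le n_-$ & $\approx 1/(n\sigma^d)$ & $\approx 1/(n\sigma^d)$ & $\ge c/(n\sigma^d)$\\ \hline
$n_+\le n\le e^{1/(4\sigma)}$ & $\approx 1/(n\sigma^d)$ & $\le e^{-1/\sigma^2}$ & $\ge c/(n\sigma^d)$
\end{tabular}
\caption{Minimax learning errors under Assumption~\ref{ass:model}. The sign $\approx$ allows a factor $C(\log n)^{d/2+1}$.}
\label{tab:compare}
\end{table}

\subsection{Bayesian regularized data in noise units}
Set $R=1/\sigma$, so that $\ell=\log R$. Let $Y=f(a)/\sigma$ and $X=m/\sigma=Y+\xi$, and let $U$ be one coordinate of $a$. Then $\|Y\|\le R$ and $|U|\le1$. The corresponding coordinate of the regularized inverse is
\begin{equation}\label{eq:ratio}
g(x)=\E[U\mid X=x]=\frac{q(x)}{p(x)},\qquad p(x)=\E\,\varphi(x-Y),\quad q(x)=\E\,[U\varphi(x-Y)].
\end{equation}
Here $p$ is the density of $X$. Both $p$ and $q$ extend to entire functions on $\mathbb C^d$, with
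\begin{equation}\label{eq:growth}
|p(z)|,\ |q(z)|\le(2\pi)^{-d/2}e^{\|\operatorname{Im}z\|^2/2}.
\end{equation}
For upper bounds it suffices to learn each coordinate $g$ in $L^2(p)$.

\begin{remark}
Differentiating \eqref{eq:ratio} shows that $\freg$ has Jacobian $\sigma^{-2}\operatorname{Cov}(a,f(a)\mid m)$. The worst-case Lipschitz constant $L_f$ is therefore of order $\sigma^{-2}$, and a symmetric two-point prior attains this order. Up to logarithms, the threshold \eqref{eq:thresholds} is $L_f^{\,d}$, whereas a small constant error needs only $L_f^{\,d/2}$ samples.
\end{remark}

\section{Learning error analysis}\label{sec:error}
\subsection{Error below the threshold}
We begin with a benchmark. Its proof is a routine adaptation of the entropy bounds and regularized denominators used by \citet{ghosal}, \citet{jiang} and \citet{saha}.

\begin{theorem}\label{thm:regression}
Under Assumption~\ref{ass:model}, for $2\le n\le e^{1/(4\sigma)}$,
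\[
\max\{\Eimp(n,\sigma),\ \Ereg(n,\sigma)\}\le C\,\frac{(\log n)^{d/2+1}}{n\sigma^d}.
\]
\end{theorem}

For a long range of $n$, exact labels can remove at most the logarithmic factor.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:model}, the quantity $c\min\{1,1/(n\sigma^d)\}$ is a lower bound for
\begin{enumerate}
\item[(i)] $\Ereg(n,\sigma)$, whenever $n\le n_-$;
\item[(ii)] $\Eimp(n,\sigma)$ and $\Ereg^\tau(n,\sigma)$, whenever $n\le e^{1/(4\sigma)}$ and $\tau\ge e^{-1/(40\sigma^2)}$.
\end{enumerate}
Both bounds hold even if the forward map is known to be $f(a)=(a_1,\dots,a_d)$.
\end{theorem}

\begin{remark}
The prior in the proof has about $\sigma^{-d}$ rare atoms, most of which produce no sample. This is enough for (ii). It is not enough for (i), because Gaussian tails carry information about every atom into every exact label. We add further atoms that can reproduce these tails exactly at all but $O(\sigma^{-d})$ of the sampled points. Placing the bulk of the prior on a hyperplane makes this possible for more samples, which produces the logarithmic factor in $n_-$.
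\end{remark}

\subsection{Error above the threshold}
If two conditional means $q/p$ and $q'/p'$ fit the same labels, the entire function $qp'-q'p$ vanishes at every sample. We must show that it is then small. Let $Q=[-\frac18,\frac18]^d$. Let $\G_S$ be the class of holomorphic functions $G$ on $\{z\in\mathbb C^d:\|z\|_\infty<2\}$ that are real at real points and satisfy
\[
\sup|G|\le1,\qquad \max_Q|G|\ge e^{-S}.
\]

\begin{theorem}\label{thm:zeros}
Let $S$ be sufficiently large in terms of $d$. Let $\mu$ be a probability measure on $\R^d$ with density at most $S^d$ and $\mu(Q)\ge\frac34$. Draw $n\ge CS^d(\log S)^{d-1}$ independent points from $\mu$. With probability at least $1-e^{-S}$, every $G\in\G_S$ is nonzero at some sampled point of $Q$.
\end{theorem}

\begin{remark}
For $d=1$ this follows from the classical Jensen bound on the number of zeros. For $d\ge2$, zero sets are hypersurfaces, and $\mu$ may concentrate near one of them. Direct polynomial approximation leads to $S^d(\log S)^d$ samples. We save one logarithm by showing that, on a set where one member of $\G_S$ is very small, all members are close to a space of reduced dimension (Lemma~\ref{lem:width}). This lemma was suggested by the inequality of \citet{cln} in pluripotential theory, though its proof is linear algebra.
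\end{remark}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:model}, if $T\ge\sigma^{-2}$ and $n\ge CT^d(\log T)^{d-1}$, then $\Ereg(n,\sigma)\le e^{-T}$. In particular, $\Ereg(n,\sigma)\le e^{-1/\sigma^2}$ for all $n\ge n_+$.
\end{theorem}

Together, these bounds give the number of exact labels needed for a prescribed accuracy.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:model}, let $n_{\mathrm{reg}}(\varepsilon)$ be the least $n$ with $\Ereg(n,\sigma)\le\varepsilon$. For $e^{-1/\sigma^2}\le\varepsilon\le c$,
\[
\min\Big\{\frac{c}{\varepsilon\sigma^d},\ n_-\Big\}\le n_{\mathrm{reg}}(\varepsilon)\le\min\Big\{\frac{C\ell^{d/2+1}}{\varepsilon\sigma^d},\ \lceil n_+\rceil\Big\}.
\]
In particular, as $\sigma\to0$, uniformly over $e^{-1/\sigma^2}\le\varepsilon\le\sigma^{d+1}$,
\[
n_{\mathrm{reg}}(\varepsilon)=\sigma^{-2d}\big(\log(1/\sigma)\big)^{d-1+o(1)}.
\]
\end{theorem}

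\begin{remark}
The threshold is determined up to a constant for $d=1$. For $d\ge2$ a factor $(\log\ell)^{d-1}$ remains open. The results are asymptotic, and our $\sigma_0$ is very small. The learners in Theorems~\ref{thm:regression} and~\ref{thm:upper} output continuous functions. Approximating these on a large cube by ReLU networks clipped to $[-1,1]$ preserves both bounds, so the same threshold holds for learners that must output networks. We make no claim about network size or training time.
\end{remark}

\section{Appendix}
Throughout, $R$ and $S$ are sufficiently large in terms of the dimensions.

\subsection{Interpolation at random points}
The first lemma is a standard inequality of Remez type.

\begin{lemma}\label{lem:remez}
Let $t\in[-1,1]^d$ have independent coordinates with densities at most $\rho_1,\dots,\rho_d$. Let $P\ne0$ be a polynomial of degree at most $K_r$ in the $r$th variable. For $0<\eta<1$, with probability at least $1-d\eta$,
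\[
|P(t)|\ge\|P\|_\infty\prod_{r=1}^d(c\eta^2/\rho_r)^{K_r}.
\]
\end{lemma}
\begin{proof}
Let $d=1$ and $P=\alpha\prod_{s=1}^{K'}(t-z_s)$ with $1\le K'\le K_1$; constant polynomials are trivial. Then $\|P\|_\infty\le|\alpha|\prod_s(1+|z_s|)$. Each ratio $(1+|z_s|)/|t-z_s|$ is at most $1+2/|t-z_s|$, so its square root has expectation at most $C\sqrt{\rho_1}$. H\"older's inequality gives
\[
\E\,\big(\|P\|_\infty/|P(t)|\big)^{1/(2K')}\le C\sqrt{\rho_1},
\]
and Markov's inequality proves the claim. For general $d$, substitute the variables one at a time. At each step, apply the univariate case to the coefficient polynomial that contains the largest coefficient.
\end{proof}

Lemma~\ref{lem:remez} and a union bound give Lagrange polynomials that lose a power of $R$ per degree. In the first $d-1$ variables we can afford only a power of $\ell$. The next lemma achieves this in two rounds.

\begin{lemma}\label{lem:interp}
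Let $1\le k\le R^2$ be an integer, $K=\lfloor k\ell/\log\ell\rfloor$, and $N\le K^{d-1}k$. Let $t^1,\dots,t^N\in[-1,1]^d$ be i.i.d.\ with independent coordinates. Suppose the first $d-1$ coordinates have densities at most $\ell$, and the last has density at most $R^2$. With probability at least $0.9$, there are polynomials $\Lambda_1,\dots,\Lambda_N$ of degree at most $K+1$ in each variable such that
\[
\Lambda_i(t^j)=\delta_{ij},\qquad\|\Lambda_i\|_1\le R^{Ck}.
\]
\end{lemma}
\begin{proof}
Note that $k\le K\le k\ell$ and $N\le k^d\ell^{d-1}\le R^{3d}$. Let $\mathcal P$ be the space of polynomials of degree at most $K$ in each of the first $d-1$ variables and at most $k$ in the last. Then $\dim\mathcal P>N$.

For $j\in I\subset[N]=\{1,\dots,N\}$, say that $P\in\mathcal P$ \emph{separates $j$ in $I$} if $P(t^j)=1$, $P$ vanishes at the other points indexed by $I$, and $\|P\|_\infty\le R^{C_1k}$. Let $B(I)$ be the set of $j\in I$ for which no such $P$ exists. If $I'\subset I$, then $B(I')\subset B(I)$.

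Fix $j$, condition on the other points, and choose a nonzero $P\in\mathcal P$ vanishing on them. Apply Lemma~\ref{lem:remez} with $\eta=1/(100d\ell^{d-1})$. With probability at least $1-d\eta$,
\[
\|P\|_\infty/|P(t^j)|\le\exp(CK\log\ell+Ck\ell)\le R^{C_1k},
\]
which fixes $C_1$. Hence $\E|B([N])|\le Nd\eta\le k^d/100$, and $|B([N])|\le k^d$ with probability at least $0.99$.

For the second round, put $B_i=B([N]\setminus\{i\})$. This set does not depend on $t^i$. If $|B_i|\le k^d$, choose a polynomial $P_i$ of degree at most $k$ in each variable, with $\|P_i\|_\infty=1$, that vanishes at the points indexed by $B_i$. Make this choice without using $t^i$. Otherwise set $P_i=1$. By Lemma~\ref{lem:remez} with $\eta=1/(100dN)$, with probability at least $0.99$ we have $|P_i(t^i)|\ge R^{-Ck}$ for all $i$. Also, with probability at least $0.99$, the last coordinates of the points differ pairwise by at least $1/(200N^2R^2)$.

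Suppose these three events hold. Then $|B_i|\le k^d$ for every $i$. For $j\notin B_i\cup\{i\}$, let $P_{ij}$ separate $j$ in $[N]\setminus\{i\}$, and define
\[
\Lambda_i(t)=\frac1{P_i(t^i)}\Big[P_i(t)-\sum_{j\notin B_i\cup\{i\}}P_i(t^j)\,P_{ij}(t)\,\frac{t_d-t_d^i}{t_d^j-t_d^i}\Big].
\]
At $t^i$ the sum vanishes, so $\Lambda_i(t^i)=1$. At points indexed by $B_i$, both $P_i$ and the sum vanish. At each remaining point, the sum equals $P_i$. The norm bound follows because $\|\cdot\|_1$ is submultiplicative and each polynomial involved has at most $R^C$ coefficients.
\end{proof}

\subsection{Sublevel sets of holomorphic functions}
The next lemma is a weak form of known volume estimates \citep{nsv}.

\begin{lemma}\label{lem:volume}
Let $\mu$ have density at most $S^d$. There is $C_0\ge1$ such that every $G\in\G_S$ satisfies
\[
\mu\{x\in Q:|G(x)|\le e^{-C_0S\log S}\}\le\tfrac14 .
\]
If $d=1$, then $G$ has at most $2S$ zeros in $Q$.
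\end{lemma}
\begin{proof}
Choose $x_0\in Q$ with $|G(x_0)|\ge e^{-S}$. Every point of $Q$ has the form $x_0+sv$ with $\|v\|_\infty=1$ and $0\le s\le\frac14$. Fix a real $v$ and put $\psi(s)=G(x_0+sv)$ on the closed unit disc. By Jensen's formula, $\psi$ has at most $S/\log2\le2S$ zeros in $|s|\le\frac12$. This proves the last assertion.

Divide $\psi$ by the Blaschke product of these zeros. The quotient $\chi$ satisfies $|\chi|\le1$ and $|\chi(0)|\ge e^{-S}$, and it has no zeros in $|s|\le\frac12$. Harnack's inequality for $-\log|\chi|$ gives $|\chi|\ge e^{-3S}$ on $|s|\le\frac14$. For $0<\delta<1$, it follows that $|\psi(s)|\ge e^{-3S}(\delta/2)^{2S}$ at every $s\in[0,\frac14]$ at distance at least $\delta$ from these zeros. The other $s$ form a set of length at most $4S\delta$. Integrating over $v$ shows that the exceptional subset of $Q$ has volume at most $CS\delta$. Take $\delta=cS^{-d-1}$.
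\end{proof}

\begin{lemma}\label{lem:width}
Let $G_0\in\G_S$, $L\ge S$, and $E=\{x\in Q:|G_0(x)|\le e^{-L}\}$. There is a space $V$ of real polynomials with $\dim V\le CSL^{d-1}$ such that every $G\in\G_S$ admits $v\in V$ with $|G-v|\le\frac13e^{-2L}$ on $E$.
\end{lemma}
\begin{proof}
Choose $x_0\in Q$ with $|G_0(x_0)|\ge e^{-S}$. For a function $F$, let $\|F\|_{H^2}$ be the Euclidean norm of its Taylor coefficients at $x_0$. This is its normalized $L^2$ norm on the unit torus centered at $x_0$. Thus $\|G\|_{H^2}\le1$, and multiplication by $G_0$ is a contraction.

Let $D=\lceil8L\rceil$, and let $\Pi$ truncate Taylor series to degree less than $D$ in each variable. Since $\|x-x_0\|_\infty\le\frac14$ on $Q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hardy}
|F(x)|\le C\|F\|_{H^2},\qquad|(F-\Pi F)(x)|\le C4^{-D}\|F\|_{H^2}\qquad(x\in Q).
\end{equation}

Consider the operator $P\mapsto\Pi(G_0^8P)$ on the $D^d$-dimensional space of real polynomials in the range of $\Pi$. When the monomials centered at $x_0$ are ordered by total degree, it is triangular, with all diagonal entries equal to $G_0(x_0)^8$. Its singular values are therefore at most $1$ and have product at least $e^{-8SD^d}$. So at most $2SD^d/L\le CSL^{d-1}$ of them are smaller than $e^{-4L}$. Let $V$ be the span of the corresponding left singular vectors.

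For $G\in\G_S$, we can now write $\Pi G=v+\Pi(G_0^8P)$ with $v\in V$ and $\|P\|_{H^2}\le e^{4L}$. Then
\[
G-v=(G-\Pi G)+G_0^8P-\big(G_0^8P-\Pi(G_0^8P)\big).
\]
By \eqref{eq:hardy}, on $E$ this has modulus at most $C(4^{-D}+e^{-8L}e^{4L}+4^{-D}e^{4L})\le\frac13e^{-2L}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regression}}
\begin{proof}
For both types of data, each coordinate of a label lies in $[-1,1]$ and has conditional mean $g(X)$. In this situation, least squares over a finite class $\mathcal N$ of functions bounded by $1$ satisfies \citep[Theorem~7.1]{gyorfi}
\begin{equation}\label{eq:oracle}
\E\|\hat g-g\|^2_{L^2(p)}\le2\min_{g'\in\mathcal N}\|g'-g\|^2_{L^2(p)}+C\,\frac{1+\log|\mathcal N|}{n}.
\end{equation}

Let $\lambda=\log n$. Cover $Q_R=[-2R,2R]^d$ by at most $C(R/\sqrt\lambda)^d$ cubes of side $\sqrt\lambda$. For a cube with center $x_0$, the Taylor coefficients of $p(x_0+\sqrt\lambda z)$ and $q(x_0+\sqrt\lambda z)$ are bounded by $n^{d/2}$, by \eqref{eq:growth} and Cauchy's estimates. The cube corresponds to $\|z\|_\infty\le\frac12$. Hence the coefficients of degree at most $C\lambda$ in each variable, rounded to multiples of $cn^{-2}$, determine $p$ and $q$ on the cube to within $n^{-2}$.

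This partitions all pairs $(p,q)$ into at most $\exp(CR^d\lambda^{d/2+1})$ classes. Choose one pair $(p',q')$ from each class, and let $\mathcal N$ consist of the functions $q'/(p'+1/n)$. For the representative of the true pair, this function is within $2/n$ of $q/(p+1/n)$ on $Q_R$. Moreover,
\[
\int_{Q_R}\Big(g-\frac q{p+1/n}\Big)^2p\le\int_{Q_R}\frac{n^{-2}p}{(p+1/n)^2}\le\frac{(4R)^d}{4n},
\]
and $\mathbb P(X\notin Q_R)\le2de^{-R^2/2}\le1/n$. Insert these estimates into \eqref{eq:oracle} and sum over the coordinates.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We bound the average error over a random model, as is usual for lower bounds against random sampling \citep{heinrich}. The main step is the masking identity \eqref{eq:mask}.

\paragraph{The family of models.}
For a large constant $\Delta\ge2$, define the bulk region and the hidden atoms by
\[
\Sigma=\Big[0,\frac R{4d}\Big]^{d-1}\times\{0\},\qquad
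H=\Delta\mathbb Z^d\cap\Big(\Big[0,\frac R{4d}\Big]^{d-1}\times\Big[\frac R4,\frac R2\Big]\Big).
\]
The number $M=|H|$ lies between $cR^d$ and $CR^d$. Put $J=\lfloor R^2/400\rfloor$, $s_r=rR/(8J)$ for $0\le r<J$, and $h=1/(R\ell)$. The masking atoms are
\[
W=\{(y',s_r):(y',b)\in H,\ 0\le r<J\}\ \cup\ \Big(h\mathbb Z^d\cap\Big[0,\frac R{8d}\Big]^d\Big).
\]
We have $|W|\le R^C$. All three sets lie in the ball of radius $R$, and the last coordinate is at most $R/8$ on $\Sigma\cup W$.

By monotonicity in $n$, it suffices to prove the bound $cM/n$ for $n\ge M$. Let $w=1/(100n)$. For $\theta\in[-1,1]^H$ and $\omega\in[-1,1]^W$, define the law of $(Y,U)$ as the following mixture:
\begin{itemize}
\item for each $y\in H$, it equals $(y,\theta_y)$ with probability $w$;
\item for each $y\in W$, it equals $(y,\omega_y)$ with probability $w/|W|$;
\item with the remaining probability, $Y$ is uniform on $\Sigma$ and $U=0$.
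\end{itemize}
Samples from the last component are called \emph{bulk samples}. Set $a=(\sigma Y,U,0,\dots,0)$ and $f(a)=(a_1,\dots,a_d)$. The law of $Y$, and hence $p$, does not depend on $(\theta,\omega)$. The only coordinate of $\freg$ that does is $g=q_{\theta,\omega}/p$, where
\[
q_{\theta,\omega}=w\psi_\theta+\frac w{|W|}\sum_{y\in W}\omega_y\varphi(\cdot-y),\qquad\psi_\theta=\sum_{y\in H}\theta_y\varphi(\cdot-y).
\]

The \emph{design} consists of the mixture components, the points $Y_i$ and the noises $\xi_i$ of the $n$ samples. Its law does not depend on $(\theta,\omega)$. Call it \emph{regular} if at most $M/2$ samples are not bulk samples and $\|\xi_i\|_\infty\le\sqrt R$ for all $i$. The expected number of non-bulk samples is $(M+1)/100$, and $n\le e^{R/4}$. By Markov's inequality and a union bound, the design is regular with probability at least $0.9$.

\paragraph{Reduction to estimating $\theta$.}
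Let $\Omega$ be the union of the cubes of side $1$ centered at the points of $H$. The integrals of $\psi_\theta$ over these cubes are obtained from $\theta$ by a symmetric matrix with a constant positive diagonal. For large $\Delta$, its off-diagonal row sums are at most half the diagonal entry. Therefore $\|\psi_\theta\|^2_{L^2(\Omega)}\ge c\|\theta\|^2$ for every $\theta\in\R^H$.

The set $\Omega$ is at distance at least $R/10$ from $\Sigma\cup W$. On $\Omega$ we thus have
\[
p\le Cw+e^{-R^2/200}\le Cw,\qquad|q_{\theta,\omega}/w-\psi_\theta|\le e^{-R^2/200}.
\]
Given an estimate $\hat g$, which we may clip to $[-1,1]$, let $\hat\theta\in[-1,1]^H$ minimize $\|\hat gp/w-\psi_{\hat\theta}\|_{L^2(\Omega)}$. Then
\[
c\|\hat\theta-\theta\|^2\le4\|\hat gp/w-\psi_\theta\|^2_{L^2(\Omega)}\le\frac Cw\|\hat g-g\|^2_{L^2(p)}+8Me^{-R^2/100}.
\]
It is therefore enough to prove, for some distribution of $(\theta,\omega)$, that every learner has
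\begin{equation}\label{eq:goal}
\E\|\hat\theta-\theta\|^2\ge M/50 .
\end{equation}

\paragraph{Few linear observations do not determine $\theta$.}
Let $\theta$ be uniform on $[-1,1]^H$. Suppose $\hat\theta$ depends only on independent randomness and on at most $M/2$ fixed linear functionals of $\theta$. We claim that
\begin{equation}\label{eq:entropy}
\E\|\hat\theta-\theta\|^2\ge M/35 .
\end{equation}
Condition on the independent randomness. We may assume that the observation is an orthogonal projection of $\theta$ of rank $M_1=\lfloor M/2\rfloor$. Put $M_2=M-M_1$. The differential entropy of $\theta$ is $M\log2$, and its covariance is one third of the identity. The chain rule and the Gaussian maximum entropy bound give
\[
M\log2\le\frac{M_1}2\log\frac{2\pi e}3+\frac{M_2}2\log\frac{2\pi e\,\E\|\hat\theta-\theta\|^2}{M_2}.
\]
The first term on the right is less than $M\log2$. Hence $\E\|\hat\theta-\theta\|^2\ge M_2/(2\pi e)\ge M/35$.

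\paragraph{Proof of (ii).}
Take $\theta$ uniform and $\omega=0$. For a regular design, implicit data depend on $\theta$ through at most $M/2$ of its coordinates. So \eqref{eq:entropy} implies \eqref{eq:goal}.

For inexact data, consider the points within sup-distance $\sqrt R$ of $\Sigma$. There $p\ge e^{-CR}$ and $|q_{\theta,0}|\le e^{-(R/4-\sqrt R)^2/2}$, so $|g|\le e^{-R^2/40}\le\tau$. Let the solver replace $g$ by $0$ at these points and be exact elsewhere. For a regular design, the labels depend on at most $M/2$ linear functionals of $\theta$. Again \eqref{eq:goal} follows.

\paragraph{Masking the hidden atoms.}
Now let $n\le n_-$. Condition on the mixture components of all samples and on regularity of the design. Write $x^1,\dots,x^N$ for the bulk samples. We claim that, with conditional probability at least $0.9$, there is a matrix $\Gamma\in\R^{W\times H}$ such that, for all $y\in H$ and $i\le N$,
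\begin{equation}\label{eq:mask}
\varphi(x^i-y)=\sum_{z\in W}\Gamma_{zy}\,\varphi(x^i-z),\qquad\sum_{z\in W}|\Gamma_{zy}|\le2e^{-R^2/100}.
\end{equation}

We first cancel each hidden atom to high order on the hyperplane containing $\Sigma$. Fix $y=(y',b)\in H$. Let $\lambda_r$ be the value at $b$ of the $r$th Lagrange polynomial for the nodes $s_0,\dots,s_{J-1}$. Since $|b-s_r|\le R/2$,
\[
\sum_r|\lambda_r|\le\sum_r\frac{(4J)^{J-1}}{r!\,(J-1-r)!}=\frac{(8J)^{J-1}}{(J-1)!}\le(8e)^J.
\]
The numbers $\gamma_r=\lambda_re^{(s_r^2-b^2)/2}$ therefore satisfy $\sum_r|\gamma_r|\le(8e)^Je^{-3R^2/128}\le e^{-R^2/100}$. The residual is
\[
u_y(x):=\varphi(x-y)-\sum_r\gamma_r\varphi(x-(y',s_r))
=\varphi(x-(y',0))\,e^{-b^2/2}\Big(e^{bx_d}-\sum_r\lambda_re^{s_rx_d}\Big).
\]
For $|x_d|\le\sqrt R$, the Lagrange remainder formula for $s\mapsto e^{sx_d}$ gives
\begin{equation}\label{eq:residual}
|u_y(x)|\le\frac{(R|x_d|)^Je^{R|x_d|}}{J!}\le\Big(\frac{eR^{3/2}}J\Big)^Je^{R^{3/2}}\le R^{-J/3}.
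\end{equation}

Next we remove the residual at the samples. Define $t(x)$ by $t_r=\ell(e^{hx_r}-1)$. For $|x_r|\le R/2$, we have $|t_r|\le1$ and $dt_r/dx_r\ge1/(2R)$. Under our conditioning, the points $t(x^i)$ are i.i.d.\ in $[-1,1]^d$ with independent coordinates. The first $d-1$ densities are at most $8d\le\ell$, and the last is at most $2R\le R^2$. For $k\le R^2$ with $N\le K^{d-1}k$, Lemma~\ref{lem:interp} provides polynomials $\Lambda_i$. Put
\[
\Phi_i(x)=\varphi(x)\Lambda_i(t(x))/\varphi(x^i),\qquad\text{so that }\Phi_i(x^j)=\delta_{ij}.
\]
Expand $\Lambda_i(t(x))$ in the exponentials $e^{z\cdot x}$ with $z\in h\{0,\dots,K+1\}^d$. These points belong to $W$, because $h(K+1)\le2R/\log\ell\le R/(8d)$. The expansion multiplies the sum of absolute coefficients by at most $(2\ell)^{d(K+1)}\le R^{Ck}$. Also, $\varphi(x)e^{z\cdot x}=e^{\|z\|^2/2}\varphi(x-z)$. So $\Phi_i$ is a combination of the functions $\varphi(\cdot-z)$, $z\in W$, whose absolute coefficients sum to at most $R^{C_2k}e^{dR^2}$. The constant $C_2\ge1$ does not depend on $k$.

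Choose $k=\lfloor J/(6C_2)\rfloor$. Then $K^{d-1}k\ge cR^{2d}(\ell/\log\ell)^{d-1}$, and this fixes the constant in $n_-$. By \eqref{eq:residual}, the function $\sum_iu_y(x^i)\Phi_i$ has absolute coefficients summing to at most
\[
nR^{-J/3}R^{J/6}e^{dR^2}\le e^{-R^2}.
\]
It agrees with $u_y$ at every bulk sample. Adding its coefficients to the $\gamma_r$ proves \eqref{eq:mask}.

\paragraph{Proof of (i).}
Take $\theta$ and $\omega$ independent and uniform on their cubes. With probability at least $0.8$, the design is regular and \eqref{eq:mask} holds. Fix such a design, and put $\omega'=\omega+|W|\Gamma\theta$. By linearity,
\[
q_{\theta,\omega}=q_{0,\omega'}+q_{\theta,-|W|\Gamma\theta}.
\]
The last term vanishes at every bulk sample. So all labels are determined by $\omega'$ and at most $M/2$ linear functionals of $\theta$.

Translating the uniform law on $[-1,1]^W$ by a vector $v$ changes it by at most $\|v\|_1/2$ in total variation. By \eqref{eq:mask}, the law of $(\theta,\omega')$ is thus within $|W|Me^{-R^2/100}$ of the law of an independent uniform pair. Since $\|\hat\theta-\theta\|^2\le4M$, inequality \eqref{eq:entropy} gives
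\[
\E\big[\|\hat\theta-\theta\|^2\mid\text{design}\big]\ge\frac M{35}-4M^2|W|e^{-R^2/100}\ge\frac M{40}.
\]
Averaging over the design proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zeros}}
\begin{proof}
Let $d=1$. The samples are almost surely distinct, and by Hoeffding's inequality more than $2S$ of them lie in $Q$ with probability at least $1-e^{-S}$. Lemma~\ref{lem:volume} finishes this case.

Let $d\ge2$. We use the $\varepsilon$-net theorem \citep{blumer}. For a family of sets of VC dimension at most $\nu$, it states that $n\ge C\eta^{-1}(\nu\log(2/\eta)+S)$ independent samples meet every member of measure at least $\eta/2$, with probability at least $1-e^{-S}$.

\paragraph{Choice of a level.} Define
\[
\beta(L)=\sup_{G\in\G_S}\mu\{x\in Q:|G(x)|\le e^{-L}\},\qquad L_i=2^iS.
\]
The constant function $e^{-S}$ shows that $\beta(L_0)\ge\frac34$. Let $i_*$ be the first index with $L_{i_*}\ge C_0S\log S$. By Lemma~\ref{lem:volume}, $\beta(L_{i_*})\le\frac14$. The numbers $\frac182^{-(i_*-i)/2}$, $0\le i<i_*$, sum to less than $\frac12$. So for some such $i$,
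\[
\beta(L_i)-\beta(2L_i)\ge\eta:=\tfrac18\,2^{-(i_*-i)/2}.
\]
Write $L=L_i$. Choose $G_0\in\G_S$ whose sublevel set $E=\{x\in Q:|G_0(x)|\le e^{-L}\}$ has measure at least $\beta(L)-\eta/2$. Let $V$ be the space given by Lemma~\ref{lem:width}. None of these choices depends on the samples.

\paragraph{Meeting the sets where $G$ is nonzero.} For $v\in V$, let
\[
A_v=\{x\in E:|v(x)|>\tfrac12e^{-2L}\}.
\]
Each $A_v$ is the intersection of the fixed set $E$ with a union of two linear threshold sets. The family therefore has VC dimension at most $C(\dim V+1)\le CSL^{d-1}$.

Take $G\in\G_S$ and its approximation $v$ from Lemma~\ref{lem:width}. Then $G$ has no zero in $A_v$. Also, $A_v$ contains every point of $E$ where $|G|>e^{-2L}$, so
\[
\mu(A_v)\ge\mu(E)-\beta(2L)\ge\eta/2 .
\]
It suffices that the samples meet all sets $A_v$ of at least this measure. We have $\eta^{-1}\log(2/\eta)\le C2^{i_*-i}$, and $L^{d-1}\le2^{-(i_*-i)}L_{i_*}^{d-1}$ because $d\ge2$. The $\varepsilon$-net theorem therefore needs at most $CSL_{i_*}^{d-1}\le CS^d(\log S)^{d-1}$ samples.
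\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
For each coordinate, the learner chooses a law of $(Y,U)$, with $\|Y\|\le R$ and $|U|\le1$, whose conditional mean $g'=q'/p'$ fits all the labels. The true law is a candidate. These laws form a compact metric space under weak convergence, and $g'(x)$ is jointly continuous in the law and in $x$. The choice can therefore be made measurably.

Put $r=4\sqrt T\ge4R$ and $S=262dr^2$, and define
\[
G(z)=e^{-256dr^2}\,(qp'-q'p)(8rz).
\]
By \eqref{eq:growth}, $|G(z)|\le1$ for $\|z\|_\infty<2$. The function $G$ is real at real points and vanishes at all the points $X_i/(8r)$. The law $\mu$ of $X/(8r)$ has density at most $(8r)^d\le S^d$, and
\[
1-\mu(Q)=\mathbb P(\|X\|_\infty>r)\le2de^{-(r-R)^2/2}\le2de^{-9T/2}.
\]
Since $S$ is a constant multiple of $T$, Theorem~\ref{thm:zeros} applies. With probability at least $1-e^{-S}$ we get $G\notin\G_S$, whichever law the learner chose. This means that $\max_Q|G|<e^{-S}$.

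For $\|x\|_\infty\le r$, both $p(x)$ and $p'(x)$ are at least $(2\pi)^{-d/2}e^{-2dr^2}$, so $pp'\ge e^{-5dr^2}$. On this cube,
\[
|g-g'|=\frac{|qp'-q'p|}{pp'}\le e^{261dr^2-S}\le e^{-16T}.
\]
As $|g-g'|\le2$ everywhere, summing over the coordinates gives
\[
\Ereg(n,\sigma)\le d_a\big(e^{-32T}+4e^{-S}+8de^{-9T/2}\big)\le e^{-T}.
\]
The choice $T=\sigma^{-2}$ fixes the constant in $n_+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i), and the upper bound $\lceil n_+\rceil$ is Theorem~\ref{thm:upper}. For the other upper bound, take $n=\lceil C\ell^{d/2+1}/(\varepsilon\sigma^d)\rceil$. We may assume $n\le n_+$. Then $\log n\le3d\ell$, and Theorem~\ref{thm:regression} gives $\Ereg(n,\sigma)\le\varepsilon$.

If $\varepsilon\le\sigma^{d+1}$, then $c/(\varepsilon\sigma^d)\ge c\sigma^{-2d-1}\ge n_-$. Hence $n_-\le n_{\mathrm{reg}}(\varepsilon)\le\lceil n_+\rceil$, and both ends equal $\sigma^{-2d}\ell^{\,d-1+o(1)}$.
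\end{proof}

\end{document}
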